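# The Five Large-Population Limits of Wright–Fisher Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model for DNA, proteins or text can add noise to the letters, to their Euclidean embeddings, or to points of a simplex. Chandra et al. (2025) related these choices by noising a Wright–Fisher population of $\zeta$ copies of each letter. Their limit theorems describe the forward process and the loss at a fixed time and state, for two reproduction rates and restricted mutation matrices. Here we find the limit of the generative model itself, for every irreducible mutation matrix and every reproduction rate $\rho$. There are five phases: Gaussian ($\rho\to0$), a jump model ($\rho\asymp1$), Gaussian again ($1\ll\rho\ll\zeta$), simplicial ($\rho\asymp\zeta$) and discrete ($\rho\gg\zeta$). In each phase the full ELBO and the exact log-likelihood approach those of the limiting model, uniformly over Lipschitz hollow networks bounded away from zero. For the ELBO per position, the convergence is also uniform in the sequence length. Finally, we show that no Gaussian model reproduces the other three phases.

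## 1 Introduction

A practitioner who compares two diffusion models cares about the ELBO each reports and the sequences each generates. Chandra et al. (2025) proposed a common setting for such comparisons: replace each letter by a population of $\zeta$ copies, which mutate and may reproduce. Their main theorem says that, without reproduction, $\zeta\to\infty$ gives Gaussian diffusion. It leaves three questions open.

1. **Does the model converge?** The theorem treats the forward paths and the ELBO integrand at a fixed time, state and prediction. It does not control the integrated ELBO or the generated distribution.
2. **Which mutation matrices are allowed?** The theorem needs a diagonalizable matrix with real spectrum whose slowest eigenspace separates the letters.
3. **How much reproduction is allowed?** The theorem takes rate $0$. A second theorem takes rate $\zeta$, with parent-independent mutation, and obtains the simplicial loss.

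We answer all three.

- We classify all large-population limits, for every irreducible mutation matrix, at the level of the full ELBO and the likelihood (Thm. 4.1).
- We prove that the model is asymptotically Gaussian exactly in the phases $\rho\to0$ and $1\ll\rho\ll\zeta$ (Thm. 4.2).
- We compute the embeddings of both Gaussian phases (Cor. 4.3). We also show that, with complex eigenvalues, the model can oscillate forever as $\zeta$ grows.

## 2 Related work

**Theories connecting diffusion models.** The closest results are Thms. 4.1 and 5.1 of Chandra et al. (2025). Winkler et al. (2024) connected the Ehrenfest process to one-dimensional Gaussian diffusion. Deschenaux et al. (2026) give discrete and Gaussian limits for the marginals of a different, Dirichlet family, and a discrete limit for its bridges. Our limits concern the ELBO and likelihood of a given, possibly inaccurate, network.

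**Classical limits of the forward process.** Gaussian limits under strong mutation appear in Norman (1975) and Ethier and Nagylaki (1988). The diffusion limit is in Ethier and Kurtz (1986), and a weak-mutation limit is in Fudenberg and Imhof (2006). Corujo (2020) proves a Gaussian mixing profile for parent-independent mutation without reproduction. Our forward limits use standard methods (Jacod and Shiryaev, 2003). The new step is the passage from them to the generative model.

**Parameterizations and martingales.** We use the hollow predictor (Austin et al., 2021; Amin et al., 2025) with the sufficient-statistic inputs of Chandra et al. (2025). Gourevitch et al. (2026) and Casado Noguerales et al. (2026) study this predictor, and the latter show that all finite-state noising processes share the same optimal ELBO. The posterior martingale is central to stochastic localization (Montanari, 2023), and Aghapour et al. (2026) use it to bound Gaussian discretization error. Dieleman et al. (2022) measure time by the information revealed. We also borrow the comparison of experiments from Le Cam (1986), and a stopping argument from the theory of BMO martingales (Kazamaki, 1994).

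## 3 Background and motivation

### 3.1 Diffusion models for discrete data

There are $B\ge2$ letters. The simplex $\Delta$ consists of row vectors and has vertices $e_b$ and centre $\bar e$. We write $H=\{y\in\mathbb R^B:\sum_ay_a=0\}$ and use the Euclidean norm.

**Noising processes and their evidence.** A noising process is a Markov process $(X_\tau)$ on an open time interval. Its law depends on a letter $x_0$, but its transition kernels do not. Write $\mathbb P_b$ for the law given $x_0=b$, $p_\tau(\cdot|b)$ for its marginals, and $\mathbb P$ for the law when $x_0$ is uniform. For any observation $T$, define its *evidence* and *information level* by
$$\phi(T)=\mathbb P(x_0=\cdot\mid T),\qquad J(T)=\mathbb E\|\phi(T)\|^2 .$$
Put $\phi_\tau=\phi(X_\tau)$ and $J(\tau)=J(X_\tau)$. By the Markov property, $\phi_\tau$ is a $\mathbb P$-martingale as $\tau$ decreases, so
$$\mathbb E\|\phi_\tau-\phi_{\tau'}\|^2=|J(\tau)-J(\tau')|.\tag{1}$$
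The process is *regular* if $J$ is continuous, with limit $1$ at the lower end of time and $1/B$ at the upper end. We set $\phi=e_{x_0}$ and $\phi=\bar e$ at these two ends. The positions of a sequence $x=x^1\cdots x^D$ are noised independently, with joint law $\mathbb P_x$.

**Networks.** A network reads the evidence at each position and the current level, so it can be run with any noising process. Let $\mathcal F(D,c,K)$ be the set of maps $F:\Delta^D\times[0,1]\to\Delta^D$ such that $F^d$ does not depend on $\phi^d$ (it is *hollow*), all entries of $F^d$ are at least $c>0$, and
$$\sum_d\|F^d(\phi,j)-F^d(\phi',j')\|^2\le K^2\Big(\sum_d\|\phi^d-\phi'^d\|^2+D|j-j'|^2\Big).$$
The prediction at position $d$ is $\tilde x^d_b\propto F^d_b\phi^d_b$.

**Sampling and the ELBO.** A grid $\mathcal T$ is a list $\tau_0>\dots>\tau_N$ running from the upper end of time to the lower end. Write $\phi_k,J_k,F_k$ for the values at $\tau_k$, and let $h(\mathcal T)=\max_k(J_{k+1}-J_k)$.

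At step $k$, independently at each position, the ancestral sampler draws $b\sim\tilde x^d$ and then draws $X_{\tau_{k+1}}$ from $\mathbb P_b(\cdot\mid X_{\tau_k})$. The first step has no conditioning, and the last step outputs $b$. Let $q_{\mathcal T}(x)$ be the probability of output $x$, and let $\ell_{\mathcal T}(x)$ be the negative ELBO, including both boundary terms.

**Proposition 3.1.** (Proof in App. A.1.) *For a regular process and $F\in\mathcal F(D,c,K)$, the quantities $\ell_{\mathcal T}$ and $q_{\mathcal T}$ have limits $\ell$ and $q$ as $h(\mathcal T)\to0$. With $C=C(B,c,K)$,*
$$-\log q(x)\le\ell(x)\le CD,\qquad|\ell_{\mathcal T}(x)-\ell(x)|\le CD\sqrt{h(\mathcal T)}.$$
*Let $\mathcal K_b(f,\tau)=\mathrm{KL}\big(p_\tau(\cdot|b)\,\|\sum_af_ap_\tau(\cdot|a)\big)$. If $\partial_\tau\mathcal K_b$ exists and is jointly continuous for $f\ge c$, then*
$$\ell(x)=\sum_d\int\mathbb E_x\Big[-\partial_\tau\mathcal K_{x^d}(f,\tau)\big|_{f=F^d(\phi_\tau,J(\tau))}\Big]d\tau.\tag{2}$$

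These limits define the continuous-time model. The usual entropy dissipation identities turn (2) into the familiar losses. For a finite chain with rates $\mathcal R$, and with $\mathbb D(s\|t)=s\log(s/t)-s+t$,
$$-\partial_\tau\mathrm{KL}(p\|p')=\mathbb E_{y\sim p}\sum_{y'\ne y}\mathcal R_{y'y}\,\mathbb D\Big(\frac{p(y')}{p(y)}\Big\|\frac{p'(y')}{p'(y)}\Big).$$
For the Ornstein–Uhlenbeck process the right side is $\mathbb E_p\|\nabla\log p-\nabla\log p'\|^2$. So $\ell$ is the loss of Algs. 1–3 of Chandra et al. (2025), integrated over all times and states with no minimum time.

### 3.2 Challenges in comparing models

We call two sequences of regular processes *equivalent*, written $X^n\simeq\tilde X^n$, if for all $c$ and $K$
$$\sup_D\ \sup_{F\in\mathcal F(D,c,K)}\ \max_x\frac{|\ell^n(x)-\tilde\ell^n(x)|}{D}\to0,$$
and, for each $D$,
$$\sup_{F\in\mathcal F(D,c,K)}\ \max_x|\log q^n(x)-\log\tilde q^n(x)|\to0 .$$

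Weak convergence of the forward process does not imply equivalence. A vector of counts could reveal $x_0$ through its parity, which a weak limit cannot see. Moreover, with reproduction and general mutation we have no explicit likelihood to expand.

## 4 Classifying the large-population limits

### 4.1 Classification results

**The Wright–Fisher model.** Fix an irreducible rate matrix $\mathcal L$ with stationary law $\pi$. Start with $\zeta$ copies of $x_0$, which mutate independently according to $\mathcal L$. At rate $\rho\ge0$ the population is replaced by $\zeta$ children, each copying a uniformly chosen parent. Let $X_\tau\in\Delta$ be the letter frequencies, with $X_\tau=e_{x_0}$ for $\tau\le0$. Put
$$\sigma^2=\frac{1+\rho}{\zeta},\qquad\Sigma=\operatorname{diag}\pi-\pi^T\pi,\qquad\Gamma=-\mathcal L^T\Sigma-\Sigma\mathcal L.$$

**The linear models.** For $r\in[0,\infty]$, let $\Lambda$ be a two-sided Lévy process in $H$ with characteristic exponent
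$$\Psi_r(\theta)=-\frac{\theta^T\Gamma\theta}{2(1+r)}+r\Big(e^{-\theta^T\Sigma\theta/(2+2r)}-1\Big),\qquad\Psi_\infty(\theta)=-\tfrac12\theta^T\Sigma\theta .$$
The linear model $Y^{r,\sigma}$ is the noising process, indexed by $\tau\in\mathbb R$,
$$Y_\tau=\mu_{x_0}(\tau)+\xi_\tau,\qquad\mu_b(\tau)=\frac{(e_b-\pi)e^{\tau\mathcal L}}{\sigma},\qquad\xi_\tau=\int_{-\infty}^\tau d\Lambda_s\,e^{(\tau-s)\mathcal L}.$$
The stationary noise $\xi$ has jumps when $0<r<\infty$. For $r=0$ and $r=\infty$ it is Gaussian, with covariances
$$S_0=\Sigma,\qquad S_\infty=\int_0^\infty e^{s\mathcal L^T}\Sigma e^{s\mathcal L}ds.$$

**The simplicial model.** For $\kappa>0$, the Wright–Fisher diffusion starts at $e_{x_0}$ and has generator
$$\mathcal A=\sum_a(v\mathcal L)_a\partial_a+\frac\kappa2\sum_{a,a'}(v_a\delta_{aa'}-v_av_{a'})\partial_a\partial_{a'} .$$
It is a Feller process on $\Delta$ with continuous paths (Ethier and Kurtz, 1986, Thm. 8.2.8).

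**Theorem 4.1.** (Proof in App. A.3.) *Let $\mathcal L$ be irreducible, and let $X^n$ be the Wright–Fisher model with parameters $\zeta_n\to\infty$ and $\rho_n\ge0$. In each phase below, $X^n\simeq\tilde X^n$.*

| Phase | Reproduction rate | $\tilde X^n$ |
|---|---|---|
| I | $\rho_n\to r=0$ | Gaussian model $Y^{0,\sigma_n}$ |
| II | $\rho_n\to r\in(0,\infty)$ | jump model $Y^{r,\sigma_n}$ |
| III | $\rho_n\to r=\infty$, $\ \rho_n/\zeta_n\to0$ | Gaussian model $Y^{\infty,\sigma_n}$ |
| IV | $\rho_n/\zeta_n\to\kappa\in(0,\infty)$ | Wright–Fisher diffusion |
| V | $\rho_n/\zeta_n\to\infty$ | discrete diffusion with rates $\mathcal L$ |

*The forward processes also converge. In phases I–III, for any $T_n\to\infty$, the paths $\tau\mapsto(X^n_{T_n+\tau}-e_{x_0}e^{(T_n+\tau)\mathcal L})/\sigma_n$ converge in law to $\xi$ on compact intervals, in the Skorokhod topology. In phases IV and V, the finite-dimensional laws of $X^n$ converge.*

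Every sequence with $\zeta_n\to\infty$ has a subsequence in one of these phases, so the list is complete.

*Proof idea:* Prop. 3.1 is uniform over noising processes, so it suffices to compare the evidence at finitely many times. The only danger is that the population holds more information than its weak limit. With frequent reproduction, the population depends on its state a short time earlier only through $O(1+\zeta/\rho)$ ancestors. So few letters cannot resolve detail finer than the scale of the limit. With infrequent reproduction, mutation erases that detail instead. Hence the population at time $\tau$ asymptotically knows no more than the limit at time $\tau-\delta$, up to an error that vanishes with $\delta$. ∎

Call a regular process *Gaussian* if, given $x_0$, each $X_\tau$ is a Gaussian vector whose covariance does not depend on $x_0$. The dimension, embedding and schedule are arbitrary.

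**Theorem 4.2.** (Proof in App. A.4.) *For every irreducible $\mathcal L$, in phases II, IV and V the sequence $X^n$ is not equivalent to any sequence of Gaussian processes.*

*Proof idea:* The ELBOs of networks on two positions determine the law of the evidence at every level. Gaussian processes have log-normal likelihood ratios. In these three phases, the ratios have lighter tails. ∎

### 4.2 Application: comparing losses and hyperparameters

**Loss comparison.** Fix a subclass of $\mathcal F(D,c,K)$. A network whose average loss per position is within $\epsilon$ of optimal for the population is within $\epsilon+o(1)$ of optimal for the limit, and conversely. The error depends on neither the data distribution nor $D$.

**Hyperparameter comparison.** Standard Gaussian diffusion is the Ornstein–Uhlenbeck process with marginals $e^{-t}\mathrm{emb}(x_0)+\sqrt{1-e^{-2t}}\,\mathcal N(0,I)$.

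**Corollary 4.3.** (Proof in App. A.5.) *Suppose that, among the nonzero eigenvalues of $\mathcal L$, only $-\lambda$ has maximal real part. Let $\Pi$ be its spectral projection, and let $m$ be maximal with $\Pi(\mathcal L+\lambda)^m\neq0$. Suppose the vectors $w_b=e_b\Pi(\mathcal L+\lambda)^m$ are distinct. Then in phases I and III, $X^n$ is equivalent to standard Gaussian diffusion with*
$$\langle\mathrm{emb}(a),\mathrm{emb}(b)\rangle=w_aS_r^+w_b^T,$$
*where $S_r^+$ is the pseudo-inverse. In phase I one can take $\mathrm{emb}(b)=w_b/\sqrt\pi$.*

For reversible $\mathcal L$ we have $w_aS_\infty^+w_b^T=2\lambda\,w_aS_0^+w_b^T$. Rescaling an embedding only reparameterizes time, so both phases then give the model of Chandra et al. (2025).

For non-reversible $\mathcal L$, their embedding needs a correction. In their notation, ours is $\tilde Q_1(\vec x_0/\sqrt\pi)$. Their loss computation reaches the same vector, but then replaces $\tilde Q_1^T\tilde Q_1$ by $Q_1^TQ_1$. This is valid only when $\tilde Q_1$ is an orthogonal projection. For example,
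$$\mathcal L=\frac15\begin{pmatrix}-5&2&3\\0&-3&3\\5&1&-6\end{pmatrix}\quad\text{has}\quad\Pi=\tfrac14(-1,3,-2)^T(-1,1,0),$$
and the two Gram matrices differ by a factor $7/4$.

**There need not be a fixed limit.** Let $\mathcal L$ be the cycle $1\to2\to3\to1$ with rates $1,1,2$, and let $\rho=0$. Then no single regular process is equivalent to the sequence $\zeta=1,2,\dots$ (App. A.5). So the dependence on $\sigma_n$ in Thm. 4.1 cannot be removed.

## 5 Conclusion

Increasing the reproduction rate of a large population produces Gaussian, jump, Gaussian, simplicial and finally discrete diffusion. This holds for the ELBO and the generated distribution as well as for the forward process. Our results assume a fixed alphabet, irreducible mutation, and exactly hollow networks bounded away from zero. We do not obtain a rate in $\zeta$. Rates and growing alphabets are natural next questions.

## A Theoretical results

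The three lemmas used below are proved in App. A.6. We often use the identity
$$\mathbb E\|e_{x_0}-g(T)\|^2=1-J(T)+\mathbb E\|\phi(T)-g(T)\|^2,\tag{3}$$
valid for any $\Delta$-valued $g$. It shows that $1-J$ is the Bayes risk of a loss with values in $[0,2]$. Hence passing $T$ through a kernel cannot increase $J$, and
$$|J(T)-J(T')|\le2\max_b\mathrm{TV}\big(\mathbb P_b(T\in\cdot),\mathbb P_b(T'\in\cdot)\big).\tag{4}$$

### A.1 Proof of the continuous-time limit

In this subsection and the next, $C$ depends only on $B,c,K$.

**Part 1. A density formula.** By Bayes' rule, the backward kernel under $\mathbb P_b$ has density $\phi_{k+1,b}/\phi_{k,b}$ relative to that under $\mathbb P$. Average this over $b\sim\tilde x^d$. The sampler's path then has the following density relative to $\mathbb P$:
$$Z_{\mathcal T}=\prod_{k=0}^{N-1}\prod_d\frac{\langle F^d_k,\phi^d_{k+1}\rangle}{\langle F^d_k,\phi^d_k\rangle}.$$
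Therefore
$$q_{\mathcal T}(x)=B^{-D}\,\mathbb E_xZ_{\mathcal T},\qquad\ell_{\mathcal T}(x)=D\log B-\mathbb E_x\log Z_{\mathcal T}.$$
Jensen's inequality gives $-\log q_{\mathcal T}\le\ell_{\mathcal T}$.

**Part 2. Refining the grid.** Let $\mathcal T'\supset\mathcal T$, and index the steps of $\mathcal T'$ by $k$. By telescoping, $Z_{\mathcal T}$ is the product over $\mathcal T'$ with $F_k$ replaced by $\bar F_k$, its value at the most recently visited point of $\mathcal T$. Thus
$$\log Z_{\mathcal T'}-\log Z_{\mathcal T}=\sum_d\sum_k\big[\psi^d_k(\phi^d_{k+1})-\psi^d_k(\phi^d_k)\big],\qquad\psi^d_k=\log\frac{\langle F^d_k,\cdot\rangle}{\langle\bar F^d_k,\cdot\rangle}.$$
The gradient and Hessian of $\psi^d_k$ on $\Delta$ are bounded by $C\|F^d_k-\bar F^d_k\|$.

Condition on all positions other than $d$. Since $F$ is hollow, the functions $\psi^d_k$ become deterministic. Apply Lemma A.2, using $\mathbb P_b\le B\,\mathbb P$ at position $d$. Cauchy–Schwarz, the Lipschitz condition and (1) give
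$$\mathbb E_x|\log Z_{\mathcal T'}-\log Z_{\mathcal T}|\le C\Big(D\sum_k(J_{k+1}-J_k)\,\mathbb E_x\sum_d\|F^d_k-\bar F^d_k\|^2\Big)^{1/2}\le CD\sqrt{h(\mathcal T)}.\tag{5}$$
Taking $\psi^d_k=\log\langle F^d_k,\cdot\rangle$ instead gives $\ell_{\mathcal T}\le CD$.

**Part 3. Uniform integrability.** The partial products $Z_k$ form a $\mathbb P$-martingale with $Z_{k+1}\le c^{-D}Z_k$. Let $\mathbb Q=Z_N\mathbb P$. For a stopping time $T\le N$, put $R=Z_N/Z_T$ and condition on the past at $T$. Taylor's theorem gives
$$\log\frac{\langle f,\phi'\rangle}{\langle f,\phi\rangle}\ge\frac{\langle f,\phi'-\phi\rangle}{\langle f,\phi\rangle}-\frac{\|\phi'-\phi\|^2}{2c^2}.$$
The remaining squared increments of each $\phi^d$ have conditional expected sum at most $1$. So the nonnegative variable $R-1-\log R$ has conditional mean at most $D/(2c^2)$. By Markov's inequality, $R\ge\beta:=e^{-1-D/c^2}$ with conditional probability at least $1/2$.

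By Doob's inequality, $Z$ later reaches $4Z_T$ with conditional probability at most $1/4$. Hence, under $\mathbb Q$, it fails to reach $4Z_T$ with conditional probability at least $\beta/4$. Apply this at the successive times when $Z$ quadruples. With $L=4c^{-D}$, we get for every $m$
$$\mathbb E[Z_{\mathcal T};Z_{\mathcal T}>L^m]\le(1-\beta/4)^m.$$
Together with (5), this yields
$$\sum_x|q_{\mathcal T'}(x)-q_{\mathcal T}(x)|\le\mathbb E|Z_{\mathcal T'}-Z_{\mathcal T}|\le\inf_m\Big\{CDL^m\sqrt{h(\mathcal T)}+2(1-\beta/4)^m\Big\}.\tag{6}$$
The right side tends to $0$ with $h(\mathcal T)$, and depends on neither the process nor $F$.

**Part 4. The limit.** Any two grids have a common refinement, so (5) and (6) give the limits and the stated bounds.

For (2), note that $\mathcal K_b(f,\tau)=\mathbb E_b\log(\phi_{\tau,b}/\langle f,\phi_\tau\rangle)$. Independence of positions and telescoping give
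$$\ell_{\mathcal T}(x)=\sum_{d,k}\mathbb E_x\big[\mathcal K_{x^d}(F^d_k,\tau_{k+1})-\mathcal K_{x^d}(F^d_k,\tau_k)\big].$$
On a compact time interval, these are Riemann sums for (2), because $\phi_\tau$ is $L^2$-continuous. The other steps contribute uniformly little as the interval grows. For the terms $\log\langle F,\phi\rangle$, this follows from Lemma A.2. The terms $\mathbb E_b\log\phi_{\tau,b}=B\,\mathbb E[\phi_{\tau,b}\log\phi_{\tau,b}]$ telescope, and they are continuous at both ends of time. ∎

### A.2 Equivalence and the law of the evidence

Two sequences of laws on a compact space *merge* if the difference of their integrals tends to zero for every continuous function. Let $\phi_{[j]}$ be the evidence at a time when $J=j$. It is well defined by (1).

**Proposition A.1.** *Let $X^n$ and $\tilde X^n$ be regular.*

*(a) Suppose that for every $\eta>0$ there are an integer $N$ and $N$-step grids $\mathcal T_n,\tilde{\mathcal T}_n$, with $h(\tilde{\mathcal T}_n)\le\eta$, on which the laws of $(x_0,\phi_0,\dots,\phi_N)$ merge. Then $X^n\simeq\tilde X^n$.*

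*(b) If $X^n\simeq\tilde X^n$, then the laws of $\phi^n_{[j_n]}$ and $\tilde\phi^n_{[j_n]}$ merge for any levels $j_n$.*

*Proof.* (a) By compactness, we can couple the two evidence sequences, given $x_0$, so that
$$\epsilon_n^2:=\max_b\mathbb E_b\max_k\|\phi_k-\tilde\phi_k\|^2\to0.$$
Then $|J_k-\tilde J_k|\le2\epsilon_n$, so $h(\mathcal T_n)\le2\eta$ for large $n$.

Use this coupling independently at each position. The function $\log\langle f,\phi\rangle$ is Lipschitz for $f\ge c$, so
$$\mathbb E_x|\log Z_{\mathcal T_n}-\log\tilde Z_{\tilde{\mathcal T}_n}|\le CND\epsilon_n.$$
Both densities are at most $c^{-ND}$. So the $N$-step models have asymptotically equal ELBOs per position and, for fixed $D$, asymptotically equal output laws. Now apply (5) and (6), and let $\eta\to0$. We may pass from $q$ to $\log q$ because $q,\tilde q\ge e^{-CD}$.

(b) Take Lipschitz functions $\chi:[0,1]\to[0,1]$ and $g:\Delta\to[0,1]$, and let $0<\epsilon\le1/2$. For $D=2$ and a letter $b$, use the network
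$$F^1=\bar e+\epsilon\chi(j)g(\phi^2)(e_b-\bar e),\qquad F^2=\bar e .$$
Then $B\langle F^1,\phi\rangle=1+t$, where $t=\epsilon\chi g\,(B\phi_b-1)$. As a function of $\phi$, $\log(1+t)-t$ has gradient and Hessian $O(\epsilon^2)$. By Lemma A.2, it contributes $O(\epsilon^2)$ to the ELBO, with a constant depending only on $B$.

Evaluate this network at $x=(b,b')$ and average over $b$ and $b'$. Since $B^{-1}\sum_b\mathbb E_b\phi_{\tau,b}=J(\tau)$, the average loss is
$$2\log B-\epsilon B\int_{1/B}^1\chi(j)\,\mathbb Eg(\phi_{[j]})\,dj+O(\epsilon^2).$$
Put $f_n(j)=\mathbb Eg(\phi^n_{[j]})-\mathbb Eg(\tilde\phi^n_{[j]})$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\int\chi f_n\to0$ for every $\chi$. By (1), the $f_n$ are uniformly $\frac12$-Hölder. So $f_n\to0$ uniformly, by Arzelà–Ascoli. ∎

### A.3 Proof of the classification

We drop the index $n$ from $\zeta,\rho,\sigma$. Constants may now depend on $\mathcal L$. By irreducibility, $e^{s\mathcal L}$ decays exponentially on row vectors in $H$ and on column vectors $\theta$ with $\pi\theta=0$.

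**Part 1. Regularity.** The population and discrete diffusion are irreducible finite chains started from distinct states, so they are regular.

For $r<\infty$, let $(s_i)$ be a Poisson process of rate $r$ on $(0,\infty)$, representing the past jump times of $\Lambda$. Given these points, $\xi_0$ is centred Gaussian with covariance
$$S=\frac1{1+r}\Big(\Sigma+\sum_ie^{s_i\mathcal L^T}\Sigma e^{s_i\mathcal L}\Big).\tag{7}$$
Both $S$ and $S_\infty$ are nondegenerate on $H$, so $\xi_0$ has a density for every $r$. Translation is continuous in $L^1$. Hence, by (4), $J$ is continuous for $Y^{r,\sigma}$ and tends to $1/B$ at $+\infty$. At $-\infty$ the means move infinitely far apart, so $J\to1$. The Wright–Fisher diffusion is treated in Part 4.

**Part 2. Fluctuations in phases I–III.** Here $\sigma\to0$. Fix $x_0=b$. The process $M_\tau=X_\tau-e_b-\int_0^\tau X_s\mathcal L\,ds$ is a martingale in $H$. Its predictable quadratic variation grows at rate at most $(C+\rho)/\zeta\le C\sigma^2$. Hence
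$$\xi^n_\tau:=\frac{X_\tau-e_be^{\tau\mathcal L}}\sigma=\frac1\sigma\int_0^\tau dM_s\,e^{(\tau-s)\mathcal L},\qquad\sup_{n,\tau\ge0}\mathbb E_b\|\xi^n_\tau\|^2\le C.\tag{8}$$
We claim that, for finitely many times $\tau^n_k\to\infty$ and fixed column vectors $\theta_k$,
$$\mathbb E_b\exp\Big(\mathrm i\sum_k\xi^n_{\tau^n_k}\theta_k\Big)-\mathbb E\exp\Big(\mathrm i\sum_k\xi_{\tau^n_k}\theta_k\Big)\to0.\tag{9}$$
The gaps between the times need not be bounded.

Since the noise lies in $H$, we may assume $\pi\theta_k=0$. Put $\theta(s)=\sum_k\mathbf 1_{s\le\tau^n_k}e^{(\tau^n_k-s)\mathcal L}\theta_k$. Both $\sup_s\|\theta(s)\|$ and $\int\|\theta(s)\|^2ds$ are bounded in $n$. The second expectation in (9) equals $\exp\int_{\mathbb R}\Psi_r(\theta(s))ds$, and the integral over $s<0$ tends to zero.

Let $\epsilon=1/(\zeta\sigma)\le\zeta^{-1/2}$. The compensated jumps of $X/\sigma$ at state $v$ have exponent
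$$\Psi^n(v,\theta)=\zeta\sum_{a\ne a'}v_a\mathcal L_{aa'}\big(e^{\mathrm i\epsilon(\theta_{a'}-\theta_a)}-1-\mathrm i\epsilon(\theta_{a'}-\theta_a)\big)+\rho\Big[\Big(\sum_av_ae^{\mathrm i\epsilon(\theta_a-v\theta)}\Big)^\zeta-1\Big].$$
We have $\zeta\epsilon^2=1/(1+\rho)$ and $\theta^T\Gamma\theta=\sum_{a\neq a'}\pi_a\mathcal L_{aa'}(\theta_{a'}-\theta_a)^2$. The last inner sum equals $\exp(-\epsilon^2\mathrm{Var}_v(\theta)/2)+O(\epsilon^3\|\theta\|^3)$. Also $|z^\zeta-z'^\zeta|\le\zeta|z-z'|$ on the unit disc. So, for bounded $\theta$,
$$|\Psi^n(v,\theta)-\Psi_\rho(\theta)|\le C\|\theta\|^2(\epsilon+\|v-\pi\|),\qquad|\Psi_\rho(\theta)-\Psi_r(\theta)|\le o(1)\|\theta\|^2 .$$
By (8), $\mathbb E_b\|X_s-\pi\|\le C\sigma+Ce^{-s/C}$. Therefore $I_n=\int_0^\infty\Psi^n(X_s,\theta(s))ds$ is uniformly bounded, and it differs from the constant $\int_{\mathbb R}\Psi_r(\theta(s))ds$ by $o(1)$ in $L^1$. The associated exponential martingale is bounded, so
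$$\mathbb E_b\exp\Big(\frac{\mathrm i}\sigma\int_0^\infty dM_s\,\theta(s)-I_n\Big)=1 .$$
Replacing $I_n$ by that constant proves (9).

Finally, $d\xi^n=\xi^n\mathcal L\,ds+dM/\sigma$. The bounds on $\xi^n$ and on the quadratic variation verify Aldous's tightness criterion. This proves the path convergence.

**Part 3. Evidence in phases I–III.** Choose an $N$-step grid for $Y^{r,\sigma}$ with equal increments of $J$, and use its interior times $\tau^n_k$ for the population too. By Prop. A.1(a), it suffices to show that every subsequence has a further one on which the two laws of $(x_0,\phi_0,\dots,\phi_N)$ have a common limit. So we may assume the following:

- Each $\tau^n_k$ is bounded above or tends to $+\infty$.
- Each difference $\mu_a(\tau^n_k)-\mu_b(\tau^n_k)$ converges or tends to infinity in norm.
- At the times tending to $+\infty$, the noise vectors of both processes converge jointly in law to the same limit. This is possible by tightness and (9).

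Write $Y^n_\tau=(X^n_\tau-\pi)/\sigma=\mu_{x_0}(\tau)+\xi^n_\tau$ for $\tau\ge0$.

Suppose first that $\tau^n_k$ is bounded above. Then the means separate at rate at least $1/(C\sigma)$, while the noise is bounded in $L^2$. By (3), the evidence of both processes tends to $e_{x_0}$ in $L^2$. At negative times, the population's evidence already equals $e_{x_0}$.

Now suppose $\tau_n=\tau^n_k\to\infty$. Group letters into classes according to whether the difference of their means converges. Choose a representative $\bar b$ for the class of each $b$, and put $d_b=\lim(\mu_b-\mu_{\bar b})(\tau_n)$. For $\delta\ge0$, define the injective map
$$T^n_\delta(y)=\big(a,\ y-\mu_a(\tau_n-\delta)\big),$$
where $a$ is the representative whose mean at time $\tau_n-\delta$ is nearest to $y$. Since $\mu_b(\tau_n-\delta)=\mu_b(\tau_n)e^{-\delta\mathcal L}$, Part 2 shows that under $\mathbb P_b$
$$T^n_\delta(Y^n_{\tau_n-\delta})\Rightarrow U_\delta:=(\bar b,\ d_be^{-\delta\mathcal L}+\xi_0).$$
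For the linear model the same convergence holds in total variation, because $\xi_0$ has a density. Its information level at $\tau_n$ therefore tends to $J(U_0)$. For the same reason, $J(U_\delta)\to J(U_0)$ as $\delta\to0$.

It remains to prove
$$\limsup_nJ(X^n_{\tau_n})\le J(U_0).\tag{10}$$
We apply Lemma A.3(b), identifying a point $(a,z)$ with the state $e_ae^{(\tau_n-\delta)\mathcal L}+\sigma z$. Two sequences of points with a common limit correspond to states $v_n,v_n'\to\pi$ with $\|v_n-v_n'\|=o(\sigma)$.

- *Phases I and II.* Take $U^n=T^n_\delta(Y^n_{\tau_n-\delta})$ and the kernel $P_\delta$. Since $\sqrt\zeta\sigma$ is bounded, Lemma A.4(b) verifies the hypothesis with $\eta=r\delta$.
- *Phase III.* Take $U^n=T^n_\delta((V_{\tau_n-\delta}-\pi)/\sigma)$ and the kernel $\bar P_\delta$. By Lemma A.4(c) and $\zeta\sigma^2\to\infty$, we still have $U^n\Rightarrow U_\delta$. Since $\pi>0$, we have $\|\sqrt{v_n}-\sqrt{v_n'}\|=o(\sigma)$. Also $\mathbb EA_\delta=O(\sigma^{-2})$, so Lemma A.4(a) verifies the hypothesis with $\eta=0$.

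In both cases the left side of (10) is at most $J(U_\delta)+2\eta$. Letting $\delta\to0$ proves (10).

The maps $T^n_0$ preserve evidence, since they are injective. The transformed states of the two processes have the same joint limit across the grid times that tend to infinity. So Lemma A.3(a) gives the same joint limit for their evidence.

**Part 4. Phase IV.** The generator of $X^n$ is
$$\mathcal A_nf(v)=\zeta\sum_{a\ne a'}v_a\mathcal L_{aa'}\Big[f\Big(v+\frac{e_{a'}-e_a}\zeta\Big)-f(v)\Big]+\rho\Big[\mathbb Ef\Big(\frac{\mathrm{Mult}(\zeta,v)}\zeta\Big)-f(v)\Big].$$
It preserves the finite-dimensional space of polynomials on $\Delta$ of degree at most $m$. By Taylor expansion, it converges to $\mathcal A$ on that space. Hence all mixed moments converge, and so do the finite-dimensional laws. Likewise, $\bar P_\delta(v,\cdot)$ converges weakly to the diffusion's kernel $P^\infty_\delta(v,\cdot)$.

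We check that the diffusion is regular. Total variation is lower semicontinuous under weak limits, so Lemma A.4(a) gives
$$\mathrm{TV}\big(P^\infty_\delta(v,\cdot),P^\infty_\delta(v',\cdot)\big)\le\big(1+3/(\kappa\delta)\big)^{1/2}\|\sqrt v-\sqrt{v'}\|.$$
With path continuity, this makes $p_\tau(\cdot|b)$ continuous in total variation for $\tau>0$. Path continuity also gives $J(0+)=1$.

For large $\tau$, return to the population. Except with probability at most $\mathbb EA_{\tau/2}-1\le6\zeta/(\rho\tau)$, it has a single ancestor at time $\tau/2$. Given the later genealogy, that ancestor's letter has law $e_be^{\tau\mathcal L/2}$. Passing to the limit,
$$\mathrm{TV}\big(p_\tau(\cdot|a),p_\tau(\cdot|b)\big)\le6/(\kappa\tau)+Ce^{-\tau/C}.$$
So the diffusion is regular. Call its information level $J^\infty$.

Apply Lemma A.3(b) with $U^n=V_{\tau-\delta}$ and the kernel $\bar P_\delta$. By Lemma A.4(c), $U^n$ has the same limit as $X^n_{\tau-\delta}$. Since $\mathbb EA_\delta$ is bounded, the hypothesis holds with $\eta=0$. Hence $\limsup J(X^n_\tau)\le J^\infty(\tau-\delta)$. Let $\delta\to0$. Lemma A.3(a) gives convergence of the evidence on every fixed grid, and Prop. A.1(a) finishes this phase.

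**Part 5. Phase V.** Two lineages coalesce at rate $\rho/\zeta$. Their letters can differ only if one of them mutates before they coalesce. Thus $\mathbb E_b(1-\|X_\tau\|^2)\le C\zeta/\rho\to0$, and so
$$X_{\tau,a}X_{\tau,a'}-\delta_{aa'}X_{\tau,a}\to0\quad\text{in }L^1.$$
Also, the conditional mean of $X_{\tau+s}$ given the past at $\tau$ is $X_\tau e^{s\mathcal L}$. By induction, for $0=t_0<t_1<\dots<t_m$ and $a_0=b$,
$$\mathbb E_b\prod_{k=1}^mX_{t_k,a_k}\to\prod_{k=1}^m\big(e^{(t_k-t_{k-1})\mathcal L}\big)_{a_{k-1}a_k}.$$
Every limit is supported on the vertices, so this is finite-dimensional convergence to discrete diffusion. The last paragraph of Part 4 now applies unchanged. ∎

### A.4 Proof that the other phases are not Gaussian

Consider the law under $\mathbb P_2$ of the likelihood ratio $R=\phi_{\tau,1}/\phi_{\tau,2}$. For a Gaussian process, $R$ is either $0$ or distributed as $\exp\mathcal N(-s/2,s)$ for some $s\ge0$. This family of laws is closed under weak limits.

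For bounded continuous $g$, we have $\mathbb E_2g(R)=B\,\mathbb E[\phi_{\tau,2}\,g(R)]$, and the integrand extends continuously to $\Delta$. Suppose $X^n$ were equivalent to a sequence of Gaussian processes. By Thm. 4.1, so would be $\tilde X^n$. By Prop. A.1(b), every weak limit of the ratios of $\tilde X^n$, at any sequence of times, would then lie in the family above. We rule this out in each phase.

**Phase V.** The ratio takes finitely many values. It is not constant, because $e^{\tau\mathcal L}$ is positive and invertible.

**Phase II.** By continuity, choose $\tau_n$ so that $v_n=\mu_1(\tau_n)-\mu_2(\tau_n)$ has norm $1$. Along a subsequence, $v_n\to v$. By (7), $\xi_0$ has a positive continuous density $p=\mathbb Eg_S$, where $g_S$ is the centred Gaussian density on $H$. So the ratios converge to $R=p(\xi_0-v)/p(\xi_0)$. This has mean $1$ and is not constant.

Add an independent uniform point of $[0,1]$ to the Poisson process in (7). This adds to $S$ a matrix $S'$ whose eigenvalues on $H$ lie in $[1/C,C]$. With inverses taken on $H$,
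$$y(S+S')^{-1}y^T\le(y-v)S^{-1}(y-v)^T+vS'^{-1}v^T .$$
Also $\det(S+S')\le C\det S$, since $S\ge\Sigma/(1+r)$. Hence $g_S(y-v)\le Cg_{S+S'}(y)$.

Let $m$ count the points in $[0,1]$. The enlarged Poisson process has density $m/r$ relative to the original one. Therefore $p(y-v)\le(C/r)\,\mathbb E[m\,g_S(y)]$, that is,
$$R\le(C/r)\,\mathbb E[m\mid\xi_0].$$
Since $m$ is Poisson, Jensen's inequality gives $\mathbb Ee^R<\infty$. No nonconstant log-normal variable has this property.

**Phase IV.** We use the lookdown construction of Donnelly and Kurtz (1996). It shows that the diffusion started at $v$ can be generated at time $1$ as follows. Draw the number $A$ of blocks at time $1$ in Kingman's coalescent with pair rate $\kappa$. Then draw $A$ independent letters from $v$, and apply a kernel that does not depend on $v$.

The coalescent's holding times are independent exponentials with rates $\kappa i(i-1)/2$. A Chernoff bound at parameter $\kappa k(k-1)/4$ gives $\mathbb P(A\ge k)\le e^{k-\kappa k(k-1)/4}$. Hence $\mathbb Ee^{tA}\le e^{C(1+t^2)}$.

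Next, $p_1(\cdot|2)$ has full support. Indeed, with positive probability, $B$ lineages sampled at time $1/2$ do not coalesce and carry distinct letters. So the diffusion is then in the interior of $\Delta$ with positive probability. In the interior it is smooth and nondegenerate. By the support theorem (Stroock and Varadhan, 1972), it therefore reaches every open set at time $1$ with positive probability.

For $\alpha>1$, put $I_\alpha(p,p')=\int p^\alpha p'^{1-\alpha}$. This is jointly convex, decreasing in $p'$, and cannot increase under a kernel. Fix $\epsilon>0$, and let $\Delta_v=e^{-\epsilon}v+(1-e^{-\epsilon})\Delta$. For $v'\in\Delta_v$ we have $v\le e^\epsilon v'$, so
$$I_\alpha\big(P^\infty_1(v,\cdot),P^\infty_1(v',\cdot)\big)\le\mathbb Ee^{\alpha\epsilon A}\le e^{C(1+\alpha^2\epsilon^2)}.$$
Full support and compactness give $m_\epsilon:=\inf_vp_1(\Delta_v|2)>0$. So for each $v$, the law $p_2(\cdot|2)$ dominates $m_\epsilon$ times a mixture of the laws $P^\infty_1(v',\cdot)$ with $v'\in\Delta_v$. By convexity, at time $2$,
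$$\mathbb E_2R^\alpha=I_\alpha\big(p_2(\cdot|1),p_2(\cdot|2)\big)\le m_\epsilon^{1-\alpha}e^{C(1+\alpha^2\epsilon^2)}.$$
Finiteness of $I_\alpha$ gives absolute continuity, so $\mathbb E_2R=1$. Since $\epsilon$ is arbitrary, $\log\mathbb E_2R^\alpha=o(\alpha^2)$ as $\alpha\to\infty$. A log-normal ratio has $\log\mathbb E_2R^\alpha=\alpha(\alpha-1)s/2$, which forces $s=0$. But the two laws differ, because their means $e_1e^{2\mathcal L}$ and $e_2e^{2\mathcal L}$ differ. ∎

### A.5 Proof of the embedding formula

For $r\in\{0,\infty\}$, put
$$G_\tau(a,b)=\mu_a(\tau)S_r^+\mu_b(\tau)^T,\qquad W_{\tau,b}=Y_\tau S_r^+\mu_b(\tau)^T.$$
Then $\phi_{\tau,b}\propto\exp(W_{\tau,b}-G_\tau(b,b)/2)$. Given $x_0$, the process $W$ is Gaussian with mean $G_\tau(x_0,b)$. For $\tau\le\tau'$ we have $\mathbb E\,\xi_\tau^T\xi_{\tau'}=S_re^{(\tau'-\tau)\mathcal L}$, and so
$$\mathrm{Cov}(W_{\tau,a},W_{\tau',b})=G_{\tau'}(a,b).$$
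Thus the law of the evidence on a grid is a continuous function of the matrices $G_{\tau_k}$. The same description holds for standard Gaussian diffusion, with $G_t(a,b)=\langle\mathrm{emb}(a),\mathrm{emb}(b)\rangle/(e^{2t}-1)$. That process is regular when the embedding is injective.

*Proof of Cor. 4.3.* The Jordan decomposition gives
$$(e_b-\pi)e^{\tau\mathcal L}=\gamma(\tau)(w_b+o(1)),\qquad\gamma(\tau)=\tau^me^{-\lambda\tau}/m!.$$
The function $\gamma$ eventually decreases to zero. Given a grid with interior times $t_k$ for the standard model, choose $\tau^n_k\to\infty$ with $\gamma(\tau^n_k)^2/\sigma^2=1/(e^{2t_k}-1)$. The matrices $G_{\tau^n_k}$ then converge to those of the standard model. Apply Prop. A.1(a) and Thm. 4.1. The last claim follows from $y\Sigma^+y'^T=\sum_ay_ay'_a/\pi_a$ on $H$. ∎

*The oscillating example.* The cycle in Sec. 4.2 has $\pi=(2,2,1)/5$ and nonzero eigenvalues $-2\pm\mathrm i$. So $G_\tau=\zeta e^{-4\tau}G^\circ_\tau$, where $G^\circ_\tau$ is periodic.

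Suppose all the $G^\circ_\tau$ were proportional. They would then be equal, since $e^{\tau(\mathcal L+2)}$ has determinant $1$ on $H$. This would force $y\mathcal L\Sigma^+y^T=-2\,y\Sigma^+y^T$ for all $y\in H$. But for $y=e_1-e_2$ the factor is $-3/2$.

So there are two times with non-proportional $G^\circ$. Fix $j\in(1/3,1)$. For either time $\tau$, choose $s$ so that $sG^\circ_\tau$ has level $j$. Let $\tau_n$ be $\tau$ plus $n$ periods, and take $\zeta_n=\lfloor se^{4\tau_n}\rfloor$. Along this sequence, the linear model's evidence at level $j$ converges to that of $sG^\circ_\tau$. The two limits differ, because the laws of the likelihood ratios determine the distances between the means. By Thm. 4.1 and Prop. A.1(b), no fixed process is equivalent to both subsequences. ∎

### A.6 Lemmas

The first lemma controls sums along the evidence of one position.

**Lemma A.2.** *Let $\psi_k$ be deterministic $C^2$ functions on $\Delta$ whose gradients and Hessians have norm at most $a_k$. On any grid,*
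$$\mathbb E\Big|\sum_k\big[\psi_k(\phi_{k+1})-\psi_k(\phi_k)\big]\Big|\le2\Big(\sum_ka_k^2(J_{k+1}-J_k)\Big)^{1/2}.$$

*Proof.* Expand each term at $\phi_k$. The linear terms are orthogonal martingale increments. By (1), their sum has second moment at most $\sum_ka_k^2(J_{k+1}-J_k)$. The remainders have expected absolute sum at most $\frac12\sum_ka_k(J_{k+1}-J_k)$. Apply Cauchy–Schwarz and $\sum_k(J_{k+1}-J_k)\le1$. ∎

The second lemma upgrades weak convergence to convergence of the evidence. Observations take values in Euclidean spaces, with finite labels treated as coordinates.

**Lemma A.3.** *(a) Suppose $(x_0,T^n_1,\dots,T^n_m)\Rightarrow(x_0,T_1,\dots,T_m)$ and $\limsup_nJ(T^n_k)\le J(T_k)$ for each $k$. Then*
$$(x_0,\phi(T^n_1),\dots,\phi(T^n_m))\Rightarrow(x_0,\phi(T_1),\dots,\phi(T_m)).$$

*(b) Suppose $(x_0,U^n)\Rightarrow(x_0,U)$, where $U^n$ lies in a closed set $E_n$. Given $(x_0,U^n)$, let $W^n$ have law $Q_n(U^n,\cdot)$. Suppose that*
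$$\limsup_n\mathrm{TV}\big(Q_n(u_n,\cdot),Q_n(u_n',\cdot)\big)\le\eta$$
*whenever $u_n,u_n'\in E_n$ have a common limit. Then $\limsup_nJ(W^n)\le J(U)+2\eta$.*

*Proof.* (a) Choose continuous $\Delta$-valued functions $g_k$ with $\mathbb E\|\phi(T_k)-g_k(T_k)\|^2\le\epsilon$. For these, the left side of (3) passes to the limit. Hence $\limsup_n\mathbb E\|\phi(T^n_k)-g_k(T^n_k)\|^2\le\epsilon$. The variables $g_k(T^n_k)$ converge jointly with $x_0$. Let $\epsilon\to0$.

(b) Let $\hat u_n(u)$ be a measurably chosen point of $E_n$ nearest to $u$. Draw $\hat W^n$ from $Q_n(\hat u_n(U),\cdot)$, so that $J(\hat W^n)\le J(U)$. Under each $\mathbb P_b$, use Skorokhod's representation to make $U^n\to U$ almost surely. Then $\hat u_n(U)\to U$ as well. By the reverse Fatou lemma, the laws of $W^n$ and $\hat W^n$ are asymptotically within $\eta$ in total variation. Apply (4). ∎

The last lemma says that the population forgets fine detail. Let $P_\delta(v,\cdot)$ be its law after time $\delta$ when started at frequencies $v$. Let $\bar P_\delta(v,\cdot)$ be this law when it starts from $\zeta$ independent letters with law $v$. Let $A_\delta$ be the number of ancestors of the population a time $\delta$ earlier.

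**Lemma A.4.** *(a) If $\rho>0$, then $\mathbb EA_\delta\le1+3\zeta/(\rho\delta)$ and*
$$\mathrm{TV}\big(\bar P_\delta(v,\cdot),\bar P_\delta(v',\cdot)\big)\le(\mathbb EA_\delta)^{1/2}\|\sqrt v-\sqrt{v'}\|.$$

*(b) With $C_\delta$ depending only on $\mathcal L$ and $\delta$,*
$$\mathrm{TV}\big(P_\delta(v,\cdot),P_\delta(v',\cdot)\big)\le\rho\delta+C_\delta\sqrt\zeta\,\|v-v'\|.$$

*(c) For each $\tau\ge0$ there is a random $V_\tau\in\Delta$ with $\mathbb E_b\|X_\tau-V_\tau\|^2\le1/\zeta$, such that $X_{\tau+\delta}$ has law $\bar P_\delta(V_\tau,\cdot)$ given $(x_0,V_\tau)$.*

*Proof.* (a) The expected number of parents of $m\le\zeta$ children is
$$\zeta\big(1-(1-1/\zeta)^m\big)\le m-\binom m2\frac1\zeta+\binom m3\frac1{\zeta^2}\le m-\frac{(m-1)^2}{3\zeta}.$$
Let $1+y_k$ be the expected number of ancestors $k$ generations back. Jensen's inequality gives $y_{k+1}\le y_k-y_k^2/(3\zeta)$. So $1/y_{k+1}\ge1/y_k+1/(3\zeta)$, and $y_k\le3\zeta/(k+1)$. Averaging over $k\sim\mathrm{Poisson}(\rho\delta)$ proves the first bound.

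The genealogy is independent of the initial letters. Given the genealogy, the final population depends on $v$ only through the $A_\delta$ independent letters of its ancestors. So the two laws have Hellinger affinity at least
$$\mathbb E\big(1-\tfrac12\|\sqrt v-\sqrt{v'}\|^2\big)^{A_\delta}\ge1-\tfrac12\,\mathbb EA_\delta\,\|\sqrt v-\sqrt{v'}\|^2 .$$
Now use $\mathrm{TV}^2\le2(1-\text{affinity})$.

(b) Reproduction occurs with probability at most $\rho\delta$, so we may assume it does not. Choose $\beta\in(0,1)$ such that every row of $e^{\delta\mathcal L}$ dominates $\beta\pi$. We may then regard each individual as independently redrawn from $\pi$ with probability $\beta$, and otherwise moved by a residual kernel.

Match the two populations so that only $k=\zeta\|v-v'\|_1/2$ individuals differ. Redraw the same set of individuals in both, and call its size $m$. Move the other agreeing individuals identically. Conditionally, the final counts have laws $y+\mathrm{Mult}(m,\pi)$ and $y'+\mathrm{Mult}(m,\pi)$, where $y-y'$ is a sum of at most $k$ vectors $e_a-e_{a'}$.

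To bound the effect of one such shift, condition on the sum $m'$ of counts $a$ and $a'$, and on all other counts. Count $a$ is then binomial. By unimodality, its total variation distance from its unit shift is its largest atom, which is at most $C(m'+1)^{-1/2}$. Unconditionally, $m'\sim\mathrm{Bin}(\zeta,\beta(\pi_a+\pi_{a'}))$, so $\mathbb E(m'+1)^{-1/2}\le C(\beta\zeta)^{-1/2}$. Bound each shift by the sum over all pairs $a,a'$. The triangle inequality then gives $C_\delta k/\sqrt\zeta$.

(c) If the last reproduction up to time $\tau$ occurred at time $T$, set $V_\tau=X_{T-}e^{(\tau-T)\mathcal L}$. If there was none, set $V_\tau=e_{x_0}e^{\tau\mathcal L}$. Given $(x_0,V_\tau)$, the individuals at time $\tau$ are independent with law $V_\tau$. Both claims follow from this and the Markov property. ∎
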